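# Total Variation Flows for Ergodic Mean Field Games in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Oliviero and Ruiz-Balet proposed two minimising movement schemes in total variation for first-order ergodic mean field games whose pay-off solves an elliptic equation. Their result on convergence to equilibrium concerns one of the schemes, a linear equation and dimension one. We prove that both schemes, and all their continuous-time limits, converge in total variation to the unique Nash equilibrium on a torus of any dimension. We work with probability measures whose potential is continuous, which is no restriction in dimension one. The result covers linear equations whose absorption coefficient does not vanish on a ball, and a class of non-linear harvesting equations that includes the logistic one when the total resources exceed the mass of players. Every trajectory has length at most $2$, and the highest income converges at rate $1/t$. Linear examples show that this exponent cannot be improved uniformly in the initial density and that the assumption on the absorption cannot be dropped.

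## 1. Introduction

Mean field games (MFGs) [LL07, HMC06] describe the Nash equilibria of a continuum of small players. For first-order games on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, the long-time regime is modelled by the ergodic system

$$
\begin{cases}
\lambda-\frac12|\nabla u|^2=\theta[m], & x\in\mathbb T,\\
-\operatorname{div}(m\nabla u)=0, & x\in\mathbb T,\\
\int_{\mathbb T}dm=1,\quad \int_{\mathbb T}u\,dx=0,
\end{cases}\tag{1.1}
$$

where $\theta[m](x)$ is the income at $x$ when the players are distributed according to $m$.

Kalise, Oliviero and Ruiz-Balet [KOR24] proposed to solve (1.1) by minimising movements in the total variation ($\mathsf{TV}$) distance, driven either by the highest income or by the income gap. For $d=1$, they obtain subsequential limits as the time step vanishes. For the first scheme and a linear state equation, they also state that the limit curve tends to an equilibrium. They leave open the extensions to $d\ge2$ and to the logistic model.

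In this article we treat both extensions, for both schemes, under the assumptions given below, and we obtain convergence rates. The main observation is that the set where the income is maximal can only grow, and mass is never taken from it. Hence *each player relocates at most once*.

### 1.1 Harvesting mean field games

We consider two classes of pay-offs.

**(L)** The function $\theta[m]$ solves
$$-\Delta\theta+P(x)\theta=f(x)-m,\qquad x\in\mathbb T,\tag{1.2}$$
where $P,f\in L^\infty(\mathbb T)$, $P\ge0$, and $P$ has positive integral over every ball.

**(N)** The function $\theta[m]$ is the positive solution of
$$-\Delta\theta=\theta\,g(x,\theta)-m\,\theta,\qquad x\in\mathbb T.\tag{1.3}$$
Here $g(x,s)$ is measurable in $x$ and $\mathscr C^1$ in $s>0$. For each compact $I\subset(0,\infty)$, $g$ is bounded on $\mathbb T\times I$, and $-\partial_sg$ lies between two positive constants there. Moreover, there are $0<s_0<s_1$ with
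$$\int_{\mathbb T} g(x,s_0)\,dx>1,\qquad g(\cdot,s_1)\le0 .$$

Class (N) contains the logistic model $g=K(x)-s$ for every $K\in L^\infty(\mathbb T)$ with $\int K>1$. It also contains the bilinear model $-\Delta\theta+(\beta+m)\theta=\alpha$ when $\alpha$ and $\beta$ lie between two positive constants.

### 1.2 Nash equilibria

Incomes are compared pointwise, so we need $\theta[m]$ to be continuous. Let $G>0$ be the fundamental solution of $1-\Delta$ on $\mathbb T$. A finite measure $\mu\ge0$ has *continuous potential* if $G*\mu$ is finite and continuous. We write $\mathscr P_c$ for the probability measures with this property. If $d=1$, every probability measure is in $\mathscr P_c$. If $d\ge2$, $\mathscr P_c$ contains all probability densities in $L^p$ with $p>d/2$.

We use the notion of solution that [KOR24] derives from the weak-KAM formula of [Car13].

**Definition 1.1.** A measure $m\in\mathscr P_c$ is a *Nash equilibrium* if $\operatorname{supp}m\subset\operatorname{argmax}\theta[m]$.

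An absolutely continuous Nash equilibrium gives a solution of (1.1). Take $\lambda=\max\theta[m]$, and let $-u$ be, up to a constant, the distance to $\operatorname{argmax}\theta[m]$ in the metric $\sqrt{2(\lambda-\theta[m])}\,|dx|$. Then $m\nabla u=0$ almost everywhere.

### 1.3 Notation

We denote the probability measures on $\mathbb T$ by $\mathscr P$ and the Wasserstein distance by $\mathsf W_1$. For a signed measure $\nu$ we set $|\nu|_{\mathsf{TV}}=\nu^+(\mathbb T)+\nu^-(\mathbb T)$. The largest measure below $m$ and $n$ is $m\wedge n$. Weak convergence of measures is in duality with $\mathscr C(\mathbb T)$. Solutions and test functions for (1.2) and (1.3) belong to $X:=H^1(\mathbb T)\cap\mathscr C(\mathbb T)$.

### 1.4 Structure of the article

Section 2 recalls the schemes and discusses earlier work. Section 3 contains the main results, two examples showing their limits, the proofs and some final remarks.

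## 2. Best response flows

### 2.1 The two schemes

The *highest income* and the *income gap* are
$$\Phi(m):=\max_{\mathbb T}\theta[m],\qquad R(m):=\max_{\mathbb T}\theta[m]-\min_{\operatorname{supp}m}\theta[m].$$
Thus $R(m)$ is the most that a single player can gain by moving. Given $J\in\{\Phi,R\}$, $\varepsilon>0$ and $m^0=m_0\in\mathscr P_c$, we consider
$$m^{k+1}\in\operatorname*{argmin}_{m\in\mathscr P_c}\Big\{J(m)+\frac1{2\varepsilon}|m-m^k|_{\mathsf{TV}}^2\Big\}.\tag{2.1}$$
In the terminology of [KOR24], $J=R$ gives the Best Response scheme and $J=\Phi$ the Eikonal-based scheme. We write $m^\varepsilon(t):=m^{\lfloor t/\varepsilon\rfloor}$.

In [KOR24] the highest income is written $\|\theta[m]\|_{L^\infty}$ and identified with $\max\theta[m]$. The two agree under (N). Under (L) the pay-off may be negative, and we use the maximum. Section 3.4 compares the two conventions.

### 2.2 Comparison with earlier work

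The closest results are Theorems 3.1 and 3.2 of [KOR24] (Theorem 2.2 and Proposition 2.4 in the first arXiv version), described above. They give no rate, and no long-time statement for $J=R$ or for (1.3). The idea that relocated mass goes to the maximum set of the *new* pay-off comes from that paper. So does a one-dimensional example of convergence in finite time.

Logistic harvesting games were studied by Kobeissi, Mazari-Fouquer and Ruiz-Balet [KMR24]. They prove uniqueness of the ergodic equilibrium for a mollified coupling with small fishing pressure, and for the first-order game with $d=1$ and symmetric decreasing $K$. Lamonaca, Mazari-Fouquer and Nadin [LMN26] give a uniqueness criterion for the second-order game through Lasry–Lions monotonicity, which we do not assume. These works do not concern (2.1).

Chambolle and Novaga [CN24] study $L^1$ minimising movements of convex functionals of the gradient, and obtain monotone flows when the initial datum is a subsolution. In our setting the monotone quantity is the shortfall of the pay-off from its maximum, and it is monotone for every initial datum in $\mathscr P_c$.

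Several of our tools are classical. In the linear case, the relocation operator of Lemma 3.8 is a variant of partial balayage [GS94, Roo13]. The minimality of the highest income at equilibrium is analogous to the extremal property of weighted equilibrium measures [ST97, Chapter I]. Lemma 3.5 is a Picone-type identity in the spirit of [BO86]. The compactness argument, and the rate $1/t$ for a convex functional, belong to the general theory of gradient flows [AGS05]. We use convexity only for $J=\Phi$ under (L).

## 3. Theoretical framework

### 3.1 Main results

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $d$, on the state equation and on an upper bound for $\|G*m_0\|_{L^\infty}$.

**Theorem 3.1.** *Let $d\ge1$ and assume (L) or (N). There is exactly one Nash equilibrium $m^*\in\mathscr P_c$, and it has a bounded density. Set $\theta^*=\theta[m^*]$ and $\lambda^*=\max\theta^*$. For every $m_0\in\mathscr P_c$ and $J\in\{\Phi,R\}$, the following hold.*

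1. *For every $\varepsilon>0$ the scheme (2.1) has a solution. Every solution converges to $m^*$ in $\mathsf{TV}$ as $k\to\infty$, and*
$$\sum_{k\ge0}|m^{k+1}-m^k|_{\mathsf{TV}}\le2,\qquad 0\le\Phi(m^k)-\lambda^*\le\frac C{k\varepsilon}\quad(k\ge1).$$

2. *Every sequence of solutions with time steps $\varepsilon_l\to0$ has a subsequence that converges, uniformly on the whole half-line, to a curve $m:[0,\infty)\to\mathscr P_c$:*
$$\sup_{t\ge0}\Big(\mathsf W_1\big(m^{\varepsilon_l}(t),m(t)\big)+\big\|\theta[m^{\varepsilon_l}(t)]-\theta[m(t)]\big\|_{L^\infty}\Big)\to0 .$$
*This curve satisfies*
$$|m(t)-m(s)|_{\mathsf{TV}}^2\le2\big(J(m_0)-J(m^*)\big)|t-s|.\tag{3.1}$$

3. *Every such limit curve has $\mathsf{TV}$-length at most $2$ and converges to $m^*$ in $\mathsf{TV}$ as $t\to\infty$. Moreover, $\Phi(m(t))-\lambda^*$ is at most $C/t$, and it is $o(1/t)$ as $t\to\infty$.*

Stronger estimates hold under the following condition, which is empty if $J=R$ or if (N) holds.

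**(Q)** If $J=\Phi$ and the model is (L), then $\operatorname{ess\,inf}P>0$ and $m_0\in L^\infty(\mathbb T)$. In this case the constants may also depend on an upper bound for $\|m_0\|_{L^\infty}$.

**Theorem 3.2.** *In the setting of Theorem 3.1, assume (Q). Let $t>0$, and let $m$ be either an iterate $m^k$ with $k\varepsilon=t$, or the value at time $t$ of a limit curve. Then*
$$R(m)+\|\theta[m]-\theta^*\|_{L^\infty}\le\frac Ct.\tag{3.2}$$
*If moreover $m_0\le m^*$ on $A^*:=\operatorname{argmax}\theta^*$, then*
$$|m-m^*|_{\mathsf{TV}}\le2\,m_0\big(\{0<\lambda^*-\theta^*\le C/t\}\big).\tag{3.3}$$
*In particular, if $\operatorname{supp}m_0\cap A^*=\emptyset$, then $m=m^*$ as soon as $t>C/\min_{\operatorname{supp}m_0}(\lambda^*-\theta^*)$.*

In the last situation $|m_0-m^*|_{\mathsf{TV}}=2$, so the bound on the length is attained.

### 3.2 Two illustrative examples

The first example shows that, uniformly over bounded initial densities, the rate $1/t$ cannot be improved and there is no rate in $\mathsf{TV}$.

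**Proposition 3.3.** *Consider (L) with $P=1$ and $f=2$. For an integer $N\ge1$, let $m_0=1+\cos(2\pi Nx_1)$ and $t_N=(1+4\pi^2N^2)/64$. Every limit curve of either scheme satisfies*
$$|m(t_N)-m^*|_{\mathsf{TV}}\ge\frac14,\qquad \Phi(m(t_N))-\lambda^*\ge\frac1{256\,t_N}.$$

*Proof.* Put $h=\cos(2\pi Nx_1)$ and $\Lambda=64t_N$. Then $m^*=1$, $\theta^*=1$ and $\theta[m_0]=1-h/\Lambda$, so $J(m_0)-J(m^*)\le2/\Lambda$. By (3.1), $m:=m(t_N)$ satisfies $|m-m_0|_{\mathsf{TV}}\le1/4$. Hence $\int h\,dm\ge1/4$, whereas $\int h\,dm^*=0$. This gives the first bound.

Testing (1.2) with $1$ and with $h$ gives $\int\theta[m]=1$ and $\Lambda\int\theta[m]h=-\int h\,dm$. Therefore
$$\Phi(m)-1=\int(\Phi(m)-\theta[m])\,dx\ge\int(\Phi(m)-\theta[m])\,h\,dx\ge\frac1{4\Lambda}.\qquad\square$$

The second example concerns the assumption on $P$. It also shows that [KOR24, Theorem 3.1(2)], which is stated for all $P\ge0$ with $P\not\equiv0$, needs an additional hypothesis.

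**Proposition 3.4.** *Let $0\le P\in L^\infty(\mathbb T)$, $P\not\equiv0$, vanish almost everywhere on a ball, and let $f=1+P$. There is a smooth positive density $m_0$ that is not a Nash equilibrium, and for which (2.1) with $J=\Phi$ gives $m^k=m_0$ for all $k$ and $\varepsilon$. The same is true with $\|\theta[m]\|_{L^\infty}$ in place of $\Phi$.*

*Proof.* Choose a smooth $h\not\equiv0$, compactly supported in the ball, with $0\le h\le1$ and $|\Delta h|\le1/2$. For $m_0=1-\Delta h$ we have $\theta[m_0]=1-h$. This is not constant and $m_0$ has full support, so $m_0$ is not an equilibrium.

Integrating (1.2) gives $\int P\theta[m]=\int P$ for every $m$. Thus
$$\|\theta[m]\|_{L^\infty}\ge\Phi(m)\ge1=\Phi(m_0)=\|\theta[m_0]\|_{L^\infty},$$
and $m_0$ is the only minimiser at each step. $\square$

### 3.3 Proofs

We first write both models in a common form. Set

- $\kappa=0$, $v=\theta$ and $\gamma(x,s)=f(x)-P(x)s$ under (L);
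- $\kappa=1$, $v=\log\theta$, $\gamma(x,s)=g(x,e^s)$ and $P:=1$ under (N).

The state equation becomes
$$-\Delta v-\kappa|\nabla v|^2=\gamma(x,v)-m,\tag{3.4}$$
or equivalently
$$\int e^{\kappa v}\nabla v\cdot\nabla\psi\,dx=\int e^{\kappa v}\psi\,\big(\gamma(x,v)\,dx-dm\big),\qquad\psi\in X.\tag{3.5}$$
The space $X$ is an algebra, stable under smooth compositions and truncations. This justifies all the test functions used below.

**Lemma 3.5 (Comparison).** *Let $v_m,v_n\in X$ solve (3.4) with measures $m,n$. Set*
$$z=v_m-v_n,\qquad\omega=e^{\kappa(v_m+v_n)},\qquad q=-\int_0^1\partial_s\gamma(\cdot,v_n+\tau z)\,d\tau,$$
$$B(\phi,\psi)=\int\omega\,(\nabla\phi\cdot\nabla\psi+q\phi\psi)\,dx .$$
*Then $B$ is a scalar product on $X$, and*
$$B(z,\psi)=\int\omega\psi\,d(n-m),\qquad\psi\in X.\tag{3.6}$$
*If $t\ge0$ and $z\le t$ holds $(n-m)^+$-almost everywhere, then $z\le t$ on $\mathbb T$.*

*Proof.* The function $q$ lies between two positive multiples of $P$, which depend only on the equation and on bounds for $|v_m|$ and $|v_n|$. So $B$ is a scalar product. Subtracting the two equations gives
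$$-\Delta z-\kappa\nabla(v_m+v_n)\cdot\nabla z+qz=n-m .$$
Testing with $\omega\psi$ cancels the first-order term and yields (3.6). Finally, $\psi=(z-t)^+$ satisfies $B(\psi,\psi)\le B(z,\psi)\le0$, so $\psi=0$. $\square$

The assumption on $P$ enters through the following fact: a continuous function $z$ with $qz=0$ almost everywhere vanishes identically.

**Lemma 3.6 (The state equation).** *For each $m\in\mathscr P_c$, equation (3.4) has a unique solution $v[m]\in X$. Its supremum norm is bounded in terms of the equation and $\|G*m\|_{L^\infty}$. If $\mu$ has continuous potential, then $\{m\in\mathscr P:m\le\mu\}$ is contained in $\mathscr P_c$, and on this set $m\mapsto v[m]$ is continuous from the weak topology to $\mathscr C(\mathbb T)$.*

*Proof.* **Step 1: Potentials.** We claim that
$$\{G*(\phi\mu):|\phi|\le1\}\ \text{ is relatively compact in }\mathscr C(\mathbb T)\text{ and bounded in }H^1(\mathbb T).\tag{3.7}$$
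The kernels $G_j=\min(G,j)$ are continuous. For fixed $j$, the functions $G_j*(\phi\mu)$ are therefore uniformly bounded and equicontinuous. Moreover,
$$|(G-G_j)*(\phi\mu)|\le(G-G_j)*\mu,$$
and the right-hand side tends to zero uniformly by Dini's theorem. This gives compactness. The $H^1$ bound follows from $\|G*(\phi\mu)\|_{H^1}^2\le\int G*\mu\,d\mu$. By mollification, the equation $(1-\Delta)G*(\phi\mu)=\phi\mu$ can be tested with any element of $X$.

**Step 2: Existence.** Under (L), take $\theta=h-G*m$, where $(-\Delta+P)h=f+(P-1)\,G*m$. The right-hand side is bounded, so standard elliptic estimates give $h\in X$ and the required bound.

Under (N), let $c_0=\int g(\cdot,s_0)-1>0$. Solve $-\Delta h=g(\cdot,s_0)-c_0-G*m$, whose right-hand side is bounded and has zero mean. Fix the additive constant so that $\underline v:=h-G*m$ has maximum $\log s_0$. Then $-\Delta\underline v\le g(\cdot,s_0)-m$. Hence $\underline\theta=e^{\underline v}\le s_0$ satisfies
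$$-\Delta\underline\theta\le\underline\theta\,\big(g(\cdot,\underline\theta)-m\big),$$
and $\underline\theta$ has a positive lower bound depending only on $g$ and $\|G*m\|_{L^\infty}$.

For $\theta\in\mathscr C(\mathbb T)$ put $\hat\theta=\max(\underline\theta,\min(\theta,s_1))$. The map
$$\theta\mapsto G*\big(\hat\theta+\hat\theta g(\cdot,\hat\theta)-\hat\theta m\big)$$
is continuous, and its range is relatively compact by (3.7) with $\mu=m+dx$. Schauder's theorem gives a fixed point $\theta\in X$. Test its equation with $(\theta-s_1)^+$. Then subtract it from the inequality for $\underline\theta$ and test with $(\underline\theta-\theta)^+$. Both test functions are found to have zero $H^1$ norm. Thus $\underline\theta\le\theta\le s_1$, and $\theta$ solves (1.3).

**Step 3: Uniqueness and continuity.** Uniqueness follows from (3.6) with $m=n$ and $\psi=z$. For $m\le\mu$ we have $\theta[m]=G*(\phi\,(\mu+dx))$ with $\phi$ uniformly bounded. If $m_j\rightharpoonup m$, then by (3.7) every subsequence of $\theta[m_j]$ has a further subsequence converging uniformly and weakly in $H^1$. The limit solves the equation for $m$, and is positive under (N). It is therefore $\theta[m]$. $\square$

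For $m\in\mathscr P_c$ we define
$$\ell(m)=\max v[m],\qquad w[m]=\ell(m)-v[m],\qquad A(m)=\{w[m]=0\},\qquad\rho(m)=\max_{\operatorname{supp}m}w[m].$$
Then $A(m)=\operatorname{argmax}\theta[m]$, and
$$(\Phi,R)=(\ell,\rho)\ \text{ under (L)},\qquad(\Phi,R)=\big(e^\ell,\ e^\ell(1-e^{-\rho})\big)\ \text{ under (N)}.\tag{3.8}$$

**Lemma 3.7.** *Let $\nu\ge0$ be a finite measure, $0<\delta<\nu(\mathbb T)$, and $\mathscr B=\{b:0\le b\le\nu,\ b(\mathbb T)=\delta\}$. Let $b\mapsto h_b$ be continuous from $\mathscr B$, with the weak topology, to $\mathscr C(\mathbb T)$. Then some $b\in\mathscr B$ satisfies*
$$\min_{\operatorname{supp}b}h_b\ \ge\max_{\operatorname{supp}(\nu-b)}h_b .$$

*Proof.* By the Kakutani–Fan–Glicksberg theorem [Gli52], a set-valued self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point, provided it has closed graph and non-empty convex values. This applies to $b\mapsto\operatorname{argmax}_{b'\in\mathscr B}\int h_b\,db'$. Let $b$ be a fixed point. If $h_b(x)<h_b(x')$ for some $x\in\operatorname{supp}b$ and $x'\in\operatorname{supp}(\nu-b)$, then moving a little mass from near $x$ to near $x'$ would increase the integral. $\square$

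The next lemma is the core of the argument. Once we fix the players $r$ who stay, there is one best way to place the others, and it is the same for both functionals.

**Lemma 3.8 (Optimal relocation).** *Let $r\ge0$ have continuous potential and mass at most $1$. There is exactly one $n=:\mathsf S(r)\in\mathscr P_c$ such that $n-r$ is non-negative and concentrated on $A(n)$. The measure $n-r$ has a density bounded by a constant $M$ that depends only on the equation. If $m\in\mathscr P_c$, $m\ge r$ and $m\ne n$, then:*

1. *$\ell(n)<\ell(m)$ and $w[n]\le w[m]$, so that $A(m)\subset A(n)$;*
2. *$m\le n$ on $A(m)$;*
3. *$\rho(n)<\rho(m)$.*

*In particular, $\Phi(n)<\Phi(m)$ and $R(n)<R(m)$.*

*Proof.* **Step 1: Existence.** We may assume $\delta:=1-r(\mathbb T)>0$. Choose $\ell_0$ with $\int\gamma(x,\ell_0)\,dx>1$, and let $M=1+\|\gamma(\cdot,\ell_0)\|_{L^\infty}$. Integrating (3.4) gives $\int\gamma(x,v[m])\,dx\le1$. Hence $\ell(m)>\ell_0$ for every $m\in\mathscr P_c$.

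Apply Lemma 3.7 with $\nu=M\,dx$ and $h_a=v[r+a]$, which is continuous in $a$ by Lemma 3.6. For the resulting $a$, put $n=r+a$, $v=v[n]$ and $t=\min_{\operatorname{supp}a}v$. Then $a=M\,dx$ on $\{v>t\}$.

Suppose that $t<\ell(n)$. Pick $t'$ with $\max(t,\ell_0)<t'<\ell(n)$, and use $\psi=(v-t')^+$ in (3.5). Since $\gamma(x,v)\le M-1$ where $\psi>0$, we get
$$0\le\int e^{\kappa v}|\nabla\psi|^2\,dx\le-\int e^{\kappa v}\psi\,dx<0 .$$
This is absurd, so $\operatorname{supp}a\subset A(n)$.

**Step 2: Assertion 1 and uniqueness.** Let $n=r+a$ be any measure with the stated property, and let $m=r+b\neq n$. We use the notation of Lemma 3.5 and set
$$\eta=\ell(m)-\ell(n),\qquad y=w[m]-w[n]=\eta-z .\tag{3.9}$$
The measure $(n-m)^+\le a$ is concentrated on $A(n)$, where $z\le\eta$. Lemma 3.5 gives $z\le\eta^+$ on $\mathbb T$.

Now take $\psi=e^{-\kappa z}$ in (3.6). As $a$ and $b$ have the same mass and $v[n]=\ell(n)$ on $\operatorname{supp}a$,
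$$\int e^{2\kappa v[n]}qz\,dx=\kappa\int e^{2\kappa v[n]}|\nabla z|^2\,dx+\int\big(e^{2\kappa\ell(n)}-e^{2\kappa v[n]}\big)\,db\ \ge0 .\tag{3.10}$$
If $\eta\le0$, then $z\le0$, and (3.10) forces $qz=0$ almost everywhere. Then $z=0$ and $m=n$, which is excluded. So $\eta>0$ and $y\ge0$, which is assertion 1. Uniqueness follows, since each of two distinct candidates would have a smaller $\ell$ than the other.

**Step 3: Assertion 2.** For smooth $\phi\ge0$ and $\tau>0$, use $\psi=\phi\,(1-y/\tau)^+$ in (3.6). Dropping the non-negative term $\tau^{-1}\int_{\{y<\tau\}}\omega\phi|\nabla y|^2$, we obtain
$$\int\omega\psi\,d(n-m)\ge\int\omega\,(1-y/\tau)^+\big(qz\phi-\nabla y\cdot\nabla\phi\big)\,dx .$$
On $\{y=0\}$ we have $z=\eta>0$, and $\nabla y=0$ almost everywhere. Letting $\tau\to0$, dominated convergence gives $\int_{\{y=0\}}\omega\phi\,d(n-m)\ge0$. Thus $m\le n$ on $\{y=0\}$. This set contains $A(m)$ because $0\le y\le w[m]$.

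**Step 4: Assertion 3.** Let $\Omega=\mathbb T\setminus A(n)$. For $0\le\psi\in\mathscr C_c^\infty(\Omega)$, (3.6) gives
$$B(y,\psi)=\eta\int\omega q\psi\,dx+\int\omega\psi\,db\ \ge\ \eta\int\omega q\psi\,dx .$$
So $y$ is a continuous non-negative supersolution in $\Omega$ of a uniformly elliptic equation in divergence form with bounded coefficients. By the weak Harnack inequality [GT01, Theorem 8.18], such a function vanishes in a neighbourhood of each of its zeros. The last display rules this out, as $q$ has positive integral over every ball. Hence $y>0$ in $\Omega$.

If $\rho(n)>0$, it is attained at a point $x\in\Omega\cap\operatorname{supp}n\subset\operatorname{supp}r\subset\operatorname{supp}m$. Then $\rho(m)\ge w[m](x)>w[n](x)=\rho(n)$. If $\rho(n)=0$, then $n=\mathsf S(0)$, and uniqueness for $r=0$ gives $\rho(m)>0$. The last statement of the lemma follows from (3.8). $\square$

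Taking $r=0$, we see that $m^*:=\mathsf S(0)$ is the unique Nash equilibrium and the unique minimiser of $\Phi$ in $\mathscr P_c$, and that $m^*\le M\,dx$. Moreover, every $m\in\mathscr P_c$ satisfies
$$w[m^*]\le w[m],\qquad A(m)\subset A^*,\qquad m\le m^*\ \text{ on }A(m).\tag{3.11}$$

From now on we work in the weakly compact convex set
$$\mathscr K:=\{m\in\mathscr P:\ m\le m_0+m^*\}.$$
By (3.11), $\mathsf S(r)\in\mathscr K$ whenever $r\le m_0+m^*$. By Lemma 3.6, $|v[m]|\le C$ on $\mathscr K$. For measures in $\mathscr K$ we therefore have
$$c\le\omega\le C,\qquad cP\le q\le CP,\qquad c\rho\le R\le C\rho .$$
The same lemma shows that $\Phi$ is weakly continuous on $\mathscr K$. The gap $R$ is weakly lower semicontinuous there, because if $m_j\rightharpoonup m$, each point of $\operatorname{supp}m$ is a limit of points of $\operatorname{supp}m_j$.

**Lemma 3.9 (Each player moves at most once).** *The scheme (2.1) has a solution, and every solution stays in $\mathscr K$. Both $\Phi(m^k)$ and $R(m^k)$ are non-increasing, and the sets $A_k:=A(m^k)$ are non-decreasing. Moreover, $m^k\le m_0$ outside $A_k$, and $\sum_k|m^{k+1}-m^k|_{\mathsf{TV}}\le2$.*

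*Proof.* Let $m^k\in\mathscr K$. For a competitor $m\in\mathscr P_c$ put $r=m\wedge m^k$. Then
$$|\mathsf S(r)-m^k|_{\mathsf{TV}}\le2(1-r(\mathbb T))=|m-m^k|_{\mathsf{TV}},$$
and $J(\mathsf S(r))<J(m)$ unless $m=\mathsf S(r)$. So it suffices to minimise over $\mathscr K$, where a minimiser exists by lower semicontinuity. Furthermore, every minimiser satisfies
$$m^{k+1}=\mathsf S(m^{k+1}\wedge m^k)\in\mathscr K .$$
Lemma 3.8 with $m=m^k$ now gives the monotonicity statements. It also shows that $(m^{k+1}-m^k)^+$ is concentrated on $A_{k+1}$, and that $(m^{k+1}-m^k)^-$ gives no mass to $A_k$.

Write $m^k=m_0+a^k-b^k$, where
$$a^k=\sum_{j<k}(m^{j+1}-m^j)^+,\qquad b^k=\sum_{j<k}(m^{j+1}-m^j)^- .$$
Since $a^k$ is concentrated on $A_k$, we have $m^k=m_0-b^k\le m_0$ outside $A_k$. If $b^k\le m_0$, then
$$(m^{k+1}-m^k)^-\le\mathbf 1_{\mathbb T\setminus A_k}\,m^k\le m_0-b^k,$$
so $b^{k+1}\le m_0$. By induction, $\sum_{j<k}|m^{j+1}-m^j|_{\mathsf{TV}}=2b^k(\mathbb T)\le2$ for all $k$. $\square$

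**Lemma 3.10 (Stability).** *Every $m\in\mathscr K$ satisfies $\|\theta[m]-\theta^*\|_{L^\infty}\le CR(m)$.*

*Proof.* Use (3.9) with $n=m^*$, and write $\rho=\rho(m)$. We know that $\eta\ge0$ and $z\le\eta$. On $\operatorname{supp}m$ we have $y\le\rho$, that is, $z\ge\eta-\rho$. Lemma 3.5, with $m$ and $n$ exchanged, gives
$$-(\rho-\eta)^+\le z\le\eta\quad\text{on }\mathbb T .$$
It remains to show that $\eta\le C\rho$. Suppose $\eta>\rho$, so that $z\ge0$. Taking $\psi=e^{\kappa z}$ in (3.6), we find
$$\int e^{2\kappa v[m]}qz\,dx\le\int e^{2\kappa v[m]}\,d(m^*-m)\le e^{2\kappa\ell(m)}\big(1-e^{-2\kappa\rho}\big)\le C\kappa\rho .$$
Under (L) this forces $z=0$, which contradicts $z\ge\eta-\rho>0$ on $\operatorname{supp}m$. Under (N) it gives $\int z\,dx\le C\rho$. Since $\int\omega z\,d(m^*-m)=B(z,z)\ge0$ and $m^*\le M\,dx$,
$$c(\eta-\rho)\le\int\omega z\,dm\le\int\omega z\,dm^*\le C\int z\,dx\le C\rho .\qquad\square$$

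The last lemma takes the place of convexity. Its competitor moves the players whose locations pay least *after* the move.

**Lemma 3.11 (Descent).** *Assume (Q). For every $m\in\mathscr K$ and $\delta\in(0,1)$ there is $n\in\mathscr K$ with*
$$|n-m|_{\mathsf{TV}}\le2\delta,\qquad J(m)-J(n)\ge c\,\delta\,R(n).$$

*Proof.* **Step 1: The competitor.** Let $\mathscr B=\{b:0\le b\le m,\ b(\mathbb T)=\delta\}$. The map $b\mapsto\mathsf S(m-b)$ is weakly continuous from $\mathscr B$ to $\mathscr K$. Indeed, if $b_j\rightharpoonup b$ and $\mathsf S(m-b_j)\rightharpoonup n$, then $n\ge m-b$, and $\int w[n]\,d(n-m+b)=0$ by Lemma 3.6. Hence $n=\mathsf S(m-b)$.

Apply Lemma 3.7 with $\nu=m$ and $h_b=w[\mathsf S(m-b)]$. For the resulting $b$, write $n=\mathsf S(m-b)=m-b+a$. Then $|n-m|_{\mathsf{TV}}\le2\delta$. Keep the notation (3.9). By Lemma 3.8 we have $\eta\ge0$, $y\ge0$, $\rho(n)\le\rho(m)$ and $J(n)\le J(m)$. Since $\operatorname{supp}n\subset\operatorname{supp}(m-b)\cup A(n)$, the choice of $b$ gives
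$$w[n]\ge\rho(n)\quad\text{and}\quad y\le\rho(m)-\rho(n)\qquad\text{on }\operatorname{supp}b.\tag{3.12}$$
We may assume $\rho(n)>0$, and it is enough to prove that $J(m)-J(n)\ge c\delta\rho(n)$.

**Step 2: The case $J=R$.** Under (N),
$$R(m)-R(n)=\big(e^{\ell(m)}-e^{\ell(n)}\big)\big(1-e^{-\rho(m)}\big)+e^{\ell(n)}\big(e^{-\rho(n)}-e^{-\rho(m)}\big).$$
So in both models
$$R(m)-R(n)\ge c\,\big(\kappa\eta\rho(m)+\rho(m)-\rho(n)\big).$$
Let $\bar\omega=e^{\kappa(\ell(m)+\ell(n))}$. Then $\omega\le\bar\omega$ everywhere, and $\omega\ge\bar\omega e^{-2\kappa\rho(m)}$ on $\operatorname{supp}m$. Hence $\int\omega\,d(a-b)\le C\kappa\delta\rho(m)$. Using (3.6), $z=\eta-y$ and (3.12), we get
$$B(z,z)\le\eta\int\omega\,d(a-b)+\int\omega y\,db\le C\delta\,\big(R(m)-R(n)\big).$$

Now let $\psi=\min(w[n],\rho(n))$. It vanishes on $\operatorname{supp}a$ and equals $\rho(n)$ on $\operatorname{supp}b$, so $-B(z,\psi)\ge c\delta\rho(n)$ by (3.6). Since $\nabla v[n]\cdot\nabla\psi=-|\nabla\psi|^2$, equation (3.5) for $n$ gives $\int|\nabla\psi|^2\le C\rho(n)$. As $0\le\psi\le\rho(n)\le C$, it follows that $B(\psi,\psi)\le C\rho(n)$. The Cauchy–Schwarz inequality yields
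$$\delta^2\rho(n)^2\le C\,B(z,z)\,B(\psi,\psi)\le C\delta\rho(n)\,\big(R(m)-R(n)\big),$$
which is the claim.

**Step 3: The case $J=\Phi$.** By (3.8), it suffices to show that $\eta\ge c\delta\rho(n)$. Under (N), we combine $z\le\eta$ with (3.10) and (3.12):
$$C\eta\ge\int e^{2v[n]}qz\,dx\ge\int\big(e^{2\ell(n)}-e^{2v[n]}\big)\,db\ge c\delta\rho(n).$$

Under (L), (3.10) reads $\int Pz=0$, that is, $\int Py=\eta\int P$. Since $y\ge0$ and $\operatorname{ess\,inf}P>0$, we get $\|z\|_{L^1}\le C\eta$. Moreover, $(-\Delta+P)w[n]=P\ell(n)-f+n$ is bounded by $C$, because $n\le m_0+m^*$. Therefore
$$\delta\rho(n)\le\int w[n]\,db=-B(z,w[n])\le C\|z\|_{L^1}\le C\eta .\qquad\square$$

We now turn to the main theorems.

*Proof of Theorem 3.1.* The assertions on $m^*$ were obtained after Lemma 3.8. Lemma 3.9 gives existence of the iterates and the bound on their length. Put $d_k=|m^{k+1}-m^k|_{\mathsf{TV}}$ and $E=\Phi-\lambda^*\ge0$.

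**Step 1: The discrete scheme.** Let $n\in\mathscr K$ satisfy $|n-m^{k+1}|_{\mathsf{TV}}\le2\delta$. By minimality of $m^{k+1}$,
$$J(m^{k+1})-J(n)\le\frac{(d_k+2\delta)^2-d_k^2}{2\varepsilon}=\frac{2\delta(d_k+\delta)}\varepsilon .\tag{3.13}$$

Under (Q), take $n$ from Lemma 3.11 with $m=m^{k+1}$, divide by $\delta$ and let $\delta\to0$. Lower semicontinuity of $R$ gives
$$\varepsilon R(m^{k+1})\le Cd_k .\tag{3.14}$$
If $J=R$ or (N) holds, condition (Q) is automatic, and Lemma 3.10 gives $\varepsilon E(m^{k+1})\le Cd_k$.

In the remaining case, $J=\Phi$ under (L), the functional is convex. The measure $n=(1-\delta)m^{k+1}+\delta m^*$ then satisfies $J(m^{k+1})-J(n)\ge\delta E(m^{k+1})$. So (3.13) gives $\varepsilon E(m^{k+1})\le2d_k$, without assuming (Q).

Since $\sum d_k\le2$, in all cases
$$\sum_{k\ge1}\varepsilon E(m^k)\le C.\tag{3.15}$$
As $E(m^k)$ is non-increasing, $E(m^k)\le C/(k\varepsilon)$. The sequence $m^k$ is Cauchy in $\mathsf{TV}$. Its limit belongs to $\mathscr K$ and minimises $\Phi$, so it is $m^*$. This proves assertion 1.

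**Step 2: The limit $\varepsilon\to0$.** Let $J_0=J(m_0)-J(m^*)$. Using $m^k$ as a competitor in (2.1) and summing gives $\sum_kd_k^2\le2\varepsilon J_0$. By the Cauchy–Schwarz inequality,
$$|m^\varepsilon(t)-m^\varepsilon(s)|_{\mathsf{TV}}^2\le2J_0\,(|t-s|+\varepsilon).$$
The space $(\mathscr K,\mathsf W_1)$ is compact, and $\mathsf W_1$ is bounded by a multiple of the $\mathsf{TV}$ distance. The Ascoli–Arzelà argument gives a subsequence converging in $\mathsf W_1$, locally uniformly in time, to a curve $m(\cdot)$ in $\mathscr K$. Weak lower semicontinuity of the $\mathsf{TV}$ norm gives (3.1).

The compact sets $\{n\in\mathscr K:E(n)\le\tau\}$ decrease to $\{m^*\}$ as $\tau\downarrow0$, so their $\mathsf W_1$-diameters tend to zero. If $t\ge T\ge2$ and $\varepsilon_l\le1$, both $m^{\varepsilon_l}(t)$ and $m(t)$ belong to this set with $\tau=2C/T$. Hence the convergence is uniform on $[0,\infty)$. The pay-offs converge as well, because $n\mapsto\theta[n]$ is uniformly continuous on $\mathscr K$. This proves assertion 2.

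**Step 3: Long-time behaviour of the limit.** By lower semicontinuity, $\sum_i|m(t_{i+1})-m(t_i)|_{\mathsf{TV}}\le2$ for every finite increasing family of times. So the curve has length at most $2$, and it has a $\mathsf{TV}$ limit as $t\to\infty$. Since $E(m(t))\le C/t$, this limit is $m^*$.

Finally, $E(m(t))$ is non-increasing, and it is integrable on $(0,\infty)$ by (3.15) and Fatou's lemma. Thus $tE(m(t))\le2\int_{t/2}^tE(m(s))\,ds\to0$. $\square$

*Proof of Theorem 3.2.* Summing (3.14) and using the monotonicity of $R(m^k)$ gives $R(m^k)\le C/(k\varepsilon)$. Together with Lemma 3.10, this is (3.2) for the iterates.

Assume now that $m_0\le m^*$ on $A^*$. We have $m^k\le m^*$ on $A_k\subset A^*$ by (3.11), and $m^k\le m_0$ outside $A_k$ by Lemma 3.9. Hence $(m^k-m^*)^+$ is dominated by $m_0$ and concentrated on $\operatorname{supp}m^k\setminus A^*$. On this set, $w[m^*]\le w[m^k]$ and $\ell(m^*)\le\ell(m^k)$ give
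$$0<\lambda^*-\theta^*\le\Phi(m^k)-\theta[m^k]\le R(m^k).$$
This proves (3.3) for the iterates.

Both estimates pass to limit curves by lower semicontinuity, after doubling $C$. If $\operatorname{supp}m_0\cap A^*=\emptyset$, the right-hand side of (3.3) vanishes for the stated values of $t$. $\square$

### 3.4 Remarks and extensions

1. **The maximum and the supremum norm.** Under (L), suppose that $\operatorname{osc}\theta[m_0]\le2\lambda^*$. Every solution of (2.1) then satisfies $w[m^k]\le w[m_0]\le2\Phi(m^k)$, so $\|\theta[m^k]\|_{L^\infty}=\Phi(m^k)$. Replacing the maximum by the norm can only increase $J$, and it leaves the value at the minimisers unchanged. The two conventions therefore generate the same sequences.

   If $d=1$, $f\ge0$ and $\int f>1$, the scheme driven by $\|\theta[m]\|_{L^\infty}$ enters this regime from any $m_0$. Indeed, integrating (1.2) gives $\lambda^*>0$, and testing it with $(\theta^*)^-$ gives $\theta^*\ge0$. Thus $\operatorname{osc}\theta^*\le\lambda^*$. For $E_k=\|\theta[m^k]\|_{L^\infty}-\lambda^*$, the convexity argument above gives $\varepsilon E_{k+1}\le2d_k$. Since $\sum d_k^2\le2\varepsilon E_0$, we get $k\varepsilon E_k^2\le8E_0$. In dimension one, $m\mapsto\theta[m]$ is continuous on the whole compact set $\mathscr P$, on which $m^*$ is the only minimiser of $\Phi$. So $\operatorname{osc}\theta[m^k]\le2\lambda^*$ once $k\varepsilon$ exceeds a time independent of $\varepsilon$. The remaining length is then at most $2$, and the iterates and limit curves converge to $m^*$ in $\mathsf{TV}$.

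2. **Explicit removal rules.** The algorithms of [KOR24] remove a prescribed mass $\varepsilon$, selected by income or by distance. Suppose that relocation is performed exactly, that is, $m^{k+1}=\mathsf S(m^k-b_k)$. Here $b_k\le\mathbf 1_{\mathbb T\setminus A_k}m^k$ is any non-negative measure of mass $\min(\varepsilon,\sigma_k)$, with $\sigma_k=m^k(\mathbb T\setminus A_k)$. Lemma 3.8 gives $A_k\subset A_{k+1}$, hence $\sigma_{k+1}\le(\sigma_k-\varepsilon)^+$. This idealised algorithm reaches $m^*$ in at most $\lceil1/\varepsilon\rceil$ steps, whatever the selection rule. Each evaluation of $\mathsf S$ is an obstacle problem with a mass constraint.

3. **What remains open.** All limit curves have the same endpoint and obey the same estimates, but we do not prove that they coincide at intermediate times. The convergence as $\varepsilon\to0$ is therefore still along subsequences, and the uniqueness question raised in [KOR24] is not settled here. We also do not treat growth rates $g$ that fail to decrease in $\theta$, such as those with an Allee effect.
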